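\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Distributed Proximal Primal-Dual Algorithm:\\ A Short Analysis and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the distributed proximal primal-dual (DPPD) algorithm of Li, Feng and Xie for convex optimization with coupled inequality constraints over time-varying digraphs. Their main theorem asserts that the iterates converge to a primal-dual solution and that the running evaluation error is $O(1/\sqrt{k})$. The rate is proved here at full strength, with explicit constants, from one elementary inequality. The proof needs no consensus lemma and no products of stochastic matrices. The convergence assertion cannot be proved, because it is false: it fails on a scalar linear program for every admissible stepsize and network. The same inequality gives valid replacements, namely consensus and ergodic convergence to the saddle points of the constrained min-max problem under the original hypotheses, and convergence of the iterates to the optimal set under one additional stability hypothesis.
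\end{abstract}

\section{Introduction}\label{s1}

In consensus-based distributed optimization, every agent alternates between averaging with its neighbors and taking a step on its own objective. Such methods are usually analyzed in two stages \cite{NOP}. First, the disagreement among agents is bounded through the geometric convergence of products of stochastic matrices. Second, this bound is inserted as an error term into a centralized analysis. Stepsizes that are not square-summable were studied for subgradient methods in \cite{LQX,WR}, and an $O(1/\sqrt{k})$ evaluation error for distributed saddle-point subgradient methods was obtained in \cite{MC}.

A proximal counterpart of the distributed subgradient method was given in \cite{MFGP}. Li, Feng and Xie \cite{LFX} then introduced the DPPD algorithm, which also handles coupled inequality constraints. Their main theorem \cite[Theorem 1]{LFX} makes two assertions.
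\begin{itemize}
\item[(C)] For any nonincreasing, vanishing and non-summable stepsize, the primal iterates of all agents tend to one optimal solution, and their dual iterates tend to one optimal multiplier.
\item[(R)] For the stepsize $1/\sqrt{k}$, the running evaluation error is $O(1/\sqrt{k})$.
\end{itemize}
Their argument has the two stages above. It refers to \cite{XYTSW} for the disagreement bound and to \cite{LQX} for the last step toward (C). We know of no other proof of this theorem and of no earlier correction to it.

The contributions of the present paper are the following.
\begin{enumerate}
\item Assertion (R) is proved under its original hypotheses in a single stage (Lemma~\ref{l1} and Theorem~\ref{t1}(i)). Averaging and the proximal step are viewed together as one minimization, whose quadratic term pays for all of the disagreement.
\item Assertion (C) is disproved (Proposition~\ref{p1}). Hence the theorem of \cite{LFX} as a whole has no proof, and none is claimed here.
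\item Correct forms of (C) are derived from the same lemma (Theorem~\ref{t1}(ii)--(iii) and Theorem~\ref{t2}). Examples show that none of the added hypotheses can simply be deleted.
\end{enumerate}

Section~\ref{s2} fixes the setting, and Section~\ref{s3} states the results. Section~\ref{s4} gives the counterexamples, and Section~\ref{s5} concludes. The lemma and the theorems are proved in the Appendix.

{\em Notations:} Write $[N]=\{1,\ldots,N\}$, and let $\|\cdot\|$ be the Euclidean norm. For a nonempty closed convex set $X$, the projection onto $X$ is $P_X$, and the distance from $y$ to $X$ is $\|y\|_X$. Inequalities between vectors hold componentwise.

\section{Preliminaries and Problem Statement}\label{s2}

\subsection{Convex Optimization}

Let $h$ be a convex function on a convex set $X$, and let $\hat y=\sum_j a_jy_j$ be a convex combination. Suppose that $y^+$ minimizes $h(y)+\|y-\hat y\|^2$ over $X$. Then, for all $y\in X$,
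\begin{align}
h(y^+)-h(y)+\sum_j a_j\|y^+-y_j\|^2\le \sum_j a_j\|y_j-y\|^2-\|y^+-y\|^2. \label{three}
\end{align}
This is the standard three-point inequality \cite{CT}, with the average expanded. To verify it, note that $y^+$ also minimizes $F(y)=h(y)+\sum_ja_j\|y-y_j\|^2$, which differs from the original objective by a constant. For $\tau\in(0,1)$, strong convexity gives
\[
F(y^+)\le F\big((1-\tau)y^++\tau y\big)\le(1-\tau)F(y^+)+\tau F(y)-\tau(1-\tau)\|y-y^+\|^2 .
\]
Subtracting $F(y^+)$, dividing by $\tau$ and letting $\tau\to0$ yields (\ref{three}).

\subsection{Problem Statement}

A network of $N$ agents is to solve
\begin{align}
\min_{x\in X_0}\ f(x):=\sum_{i=1}^Nf_i(x)\qquad\text{s.t.}\quad g(x):=\sum_{i=1}^Ng_i(x)\le0, \label{prob}
\end{align}
where agent $i$ knows $f_i:\mathbb{R}^n\to\mathbb{R}$ and $g_i:\mathbb{R}^n\to\mathbb{R}^m$. Communication at time $k$ is described by a nonnegative matrix $A_k=(a_{ij,k})$ with edge set $\mathcal{E}_k=\{(j,i):a_{ij,k}>0\}$. The three assumptions below are those of \cite{LFX}.

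\begin{assumption}[Network]\label{a1}
There are $a\in(0,1)$ and an integer $Q\ge1$ such that, for every $k\ge0$, the matrix $A_k$ is doubly stochastic, its diagonal entries and all its nonzero entries are at least $a$, and the digraph $([N],\mathcal{E}_k\cup\cdots\cup\mathcal{E}_{k+Q-1})$ is strongly connected.
\end{assumption}

\begin{assumption}[Convexity]\label{a2}
Each $f_i$ and each component of each $g_i$ is convex on $\mathbb{R}^n$, and $X_0$ is compact and convex.
\end{assumption}

\begin{assumption}[Slater Condition]\label{a3}
Some $\check x$ in the relative interior of $X_0$ satisfies $g(\check x)<0$.
\end{assumption}

Put $L_i(x,\mu)=f_i(x)+\mu^\top g_i(x)$ and $L=\sum_iL_i$. Let $f^*$ be the optimal value of (\ref{prob}). By Lagrangian duality under the Slater condition \cite{BNO}, the primal and dual optimal sets $X^*$ and $U^*$ are nonempty, compact and convex, and
\begin{align}
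U^*=\{\mu\in\mathbb{R}^m_+: L(x,\mu)\ge f^*\text{ for all }x\in X_0\}. \label{dual}
\end{align}
In particular, every $(x^*,\mu^*)\in Z^*:=X^*\times U^*$ satisfies
\begin{align}
L(x^*,\mu)\le f^*\le L(x,\mu^*),\qquad\forall x\in X_0,\ \mu\in\mathbb{R}^m_+. \label{saddle}
\end{align}

\section{Main Results}\label{s3}

\subsection{The Algorithm and Its Convergence Analysis}

Algorithm~\ref{alg} recalls the method of \cite{LFX}. Throughout, the stepsize is \emph{admissible}, meaning that
\[
\alpha_k\ge\alpha_{k+1}>0,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,
\]
and $U$ is a compact convex set with $U^*\subset U\subset\mathbb{R}^m_+$. Closedness and convexity of $U$ are implicit in \cite{LFX}, where $P_U$ is used as a nonexpansive map and $U$ is constructed as the intersection of $\mathbb{R}^m_+$ with a ball.

\begin{algorithm}
\caption{DPPD \cite{LFX}}\label{alg}
\begin{algorithmic}[1]
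\STATE Choose $x_{i,0}\in X_0$ and $\mu_{i,0}\in U$ for $i\in[N]$.
\STATE For $k\ge0$ and $i\in[N]$, set $\hat x_{i,k}=\sum_ja_{ij,k}x_{j,k}$, $\hat\mu_{i,k}=\sum_ja_{ij,k}\mu_{j,k}$, and
\begin{align*}
x_{i,k+1}&=\mathop{\arg\min}_{x\in X_0}\Big(L_i(x,\hat\mu_{i,k})+\frac{1}{2\alpha_k}\|x-\hat x_{i,k}\|^2\Big),\\
\mu_{i,k+1}&=\mathop{\arg\max}_{\mu\in U}\Big(L_i(x_{i,k+1},\mu)-\frac{1}{2\alpha_k}\|\mu-\hat\mu_{i,k}\|^2\Big)=P_U\big(\hat\mu_{i,k}+\alpha_kg_i(x_{i,k+1})\big).
\end{align*}
\end{algorithmic}
\end{algorithm}

Write $z_{i,k}=(x_{i,k},\mu_{i,k})$ and $\bar z_k=(\bar x_k,\bar\mu_k)=\frac1N\sum_iz_{i,k}$. Let $D$ be the diameter of $Z:=X_0\times U$. Finite convex functions on $\mathbb{R}^n$ are Lipschitz on compact sets, so there is an $S$ such that every $L_i$ is $S$-Lipschitz in each of its two arguments on $Z$.

The analysis treats $Q$ consecutive iterations at once. Define
\[
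K_k=\operatorname{conv}\{z_{i,t}:i\in[N],\ k\le t\le k+Q\},\qquad\delta_k=\operatorname{diam}K_k,\qquad\beta_k=\sum_{t=k}^{k+Q-1}\alpha_t.
\]
For $w=(u,\nu)$ and $z=(x,\mu)$ in $Z$, and for $|\theta|\le\frac12$, define
\begin{align*}
G^\theta(w,z)&=(1+\theta)[L(w)-L(x,\nu)]+(1-\theta)[L(u,\mu)-L(w)],\\
V_k^\theta(z)&=\sum_{i=1}^N\big[(1+\theta)\|x_{i,k}-x\|^2+(1-\theta)\|\mu_{i,k}-\mu\|^2\big].
\end{align*}
The superscript is omitted when $\theta=0$. Thus $G(w,z)=L(u,\mu)-L(x,\nu)$ is the usual gap, which is convex in $w$. The purpose of $\theta$ is to recover the value $L(w)$, which cancels in $G$. Indeed, (\ref{saddle}) gives
\begin{align}
G^\theta(w,z^*)\ge2\theta\,[L(w)-f^*],\qquad\forall w\in Z,\ z^*\in Z^*. \label{tilt}
\end{align}

\begin{lemma}\label{l1}
Let Assumptions \ref{a1} and \ref{a2} hold, and put $c=\frac{a}{4N(Q+1)}$ and $C=36N^2S^2/c$. For all $k\ge0$, $w\in K_k$, $z\in Z$ and $|\theta|\le\frac12$,
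\begin{align}
2\beta_kG^\theta(w,z)+c\,\delta_k^2\le V^\theta_k(z)-V^\theta_{k+Q}(z)+C\beta_k^2. \label{key}
\end{align}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Part (i) of the next theorem is assertion (R), with explicit constants.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] If $\alpha_k=1/\sqrt{k}$ for $k\ge1$, then for every $k\ge1$
\[
\Big|\frac1k\sum_{l=1}^kL(\bar x_{l+1},\bar\mu_{l+1})-f^*\Big|\le\frac{ND^2\sqrt{k+Q}+CQ\sqrt{k}}{k}=O(1/\sqrt{k}).
\]
\item[(ii)] For every admissible stepsize, $\delta_k\to0$. In particular, $\|z_{i,k}-\bar z_k\|\to0$ for all $i$.
\item[(iii)] For every admissible stepsize and every $i$, each cluster point $(u,\nu)$ of the averages $\tilde z_{i,k}=\sum_{t<k}\alpha_tz_{i,t}/\sum_{t<k}\alpha_t$ is a saddle point of $L$ over $Z$, and $\nu\in U^*$. If $U$ is a neighborhood in $\mathbb{R}^m_+$ of some point of $U^*$, then also $u\in X^*$.
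\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
The entire proof of (R) consists of (\ref{three}), (\ref{tilt}), Appendix A and the first paragraph of Appendix B. The proof in \cite{LFX} bounds the length of each step, derives a rate of consensus by the argument of \cite{XYTSW}, and then carries the resulting errors through separate primal and dual estimates. Here no step length is estimated, and (R) is obtained before consensus is even established. The two sides of the bound are the cases $\theta=\pm\frac12$ of one inequality.
\end{remark}

\begin{remark}
The closest precedent for Lemma~\ref{l1} is \cite[Lemmas 4 and 5]{NOOT}, which bounds the variance lost by pure averaging over a connectivity window by sorting the values and examining cuts. The quadratic term of a proximal step is used to absorb errors in \cite{MFGP}, in combination with bounds on matrix products. In Lemma~\ref{l1} these two effects form one quadratic form on a graph of agents and times, to which the familiar path argument for Poincar\'e inequalities \cite{DS} applies. The summation by parts in (i) is standard \cite{Z}, and the averaging in (iii) follows the centralized theory \cite{NY,NO}.
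\end{remark}

\subsection{Convergence of the Iterates}

The argument for (C) in \cite{LFX} breaks down just after equation (50) of that paper, where it is taken for granted that
\begin{align}
G(w,P_{Z^*}(w))=0\quad\Longrightarrow\quad w\in Z^*. \label{wrong}
\end{align}
If $g(x^*)=0$ for some $x^*\in X^*$, however, the gap on the left vanishes at $w=(x^*,\nu)$ for every $\nu\in U$. Assuming (\ref{wrong}) would therefore exclude typical problems with active constraints. It suffices to assume the following consequence of (\ref{wrong}), obtained by restricting it to points $w=(u,\mu^\circ)$ for one $\mu^\circ\in U^*$.

\begin{assumption}[Primal Stability]\label{a4}
There is $\mu^\circ\in U^*$ such that every minimizer of $L(\cdot,\mu^\circ)$ over $X_0$ belongs to $X^*$.
\end{assumption}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, for every admissible stepsize, $\|x_{i,k}\|_{X^*}\to0$ and $\|\mu_{i,k}\|_{U^*}\to0$ for all $i$. If, in addition, $Z^*$ is a single point or $\sum_k\alpha_k^2<\infty$, then all $z_{i,k}$ converge to one common point of $Z^*$.
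\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
Assumption~\ref{a4} holds if $L(\cdot,\mu^\circ)$ is strictly convex, in particular if $f$ is. It also covers the simulation in \cite[Section IV]{LFX}, where $L(x,\mu)=50.5x+\mu(5-50\log(1+x))$ and $Z^*=\{(e^{0.1}-1,\,1.01e^{0.1})\}$. Theorem~\ref{t2} thus explains the convergence observed there, although (\ref{wrong}) fails in that example. Stability conditions of this kind are classical for centralized saddle-point methods \cite{G,M}, and the proof of Theorem~\ref{t2} is a discrete version of LaSalle's invariance argument.
\end{remark}

\section{Two Counterexamples}\label{s4}

In this section $P$ is the projection onto $[-1,1]$. The first example refutes (C), even if (C) is read only as convergence to the optimal set. It adapts to varying stepsizes and projections the quadratic invariant of alternating gradient descent-ascent \cite[Lemma 7]{BGP}.

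\begin{proposition}\label{p1}
Let $X_0=[-1,1]$, $U=[0,2]$, $f_i(x)=-x$ and $g_i(x)=x$. Then Assumptions \ref{a2} and \ref{a3} hold, $X^*=\{0\}$ and $U^*=\{1\}$. Take any network satisfying Assumption~\ref{a1}, any admissible stepsize, and any common initial point in $Z$ other than $(0,1)$. Then $\inf_k\|z_{i,k}-(0,1)\|>0$, and $x_{i,k}$ does not converge to $0$.
\end{proposition}

\begin{proof}
The point $-\frac12$ is a Slater point, and the dual function is $-N|\mu-1|$, which gives the first claims. All agents have the same state $(x_k,1+y_k)$ at every time, and
\[
x_{k+1}=P(x_k-\alpha_ky_k),\qquad y_{k+1}=P(y_k+\alpha_kx_{k+1}).
\]
If $x_{k+1}=y_{k+1}=0$, then $y_k=0$ and hence $x_k=0$. Thus $r_k:=x_k^2+y_k^2>0$ for all $k$.

Choose $k_0$ with $\alpha_{k_0}\le1$. For $k\ge k_0$ put $H_k=r_k-\alpha_kx_ky_k$ and $J_k=e^{-\alpha_k}H_k$, and note that $|x_ky_k|\le r_k/2\le H_k\le3r_k/2$. If either projection moves its argument at step $k$, then $r_{k+1}\ge1$, so $J_{k+1}\ge1/(2e)$. Otherwise, substitution gives
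\[
H_k=x_{k+1}^2+y_ky_{k+1}=H_{k+1}-(\alpha_k-\alpha_{k+1})x_{k+1}y_{k+1}\le e^{\alpha_k-\alpha_{k+1}}H_{k+1},
\]
so $J_{k+1}\ge J_k$. Hence $J_k\ge\min\{J_{k_0},1/(2e)\}$ for $k\ge k_0$, and $\inf_kr_k>0$.

Suppose that $x_k\to0$. Then $\liminf_k y_k^2>0$, and $x_{k+1}=x_k-\alpha_ky_k$ for large $k$. Since $|y_{k+1}-y_k|\le\alpha_k|x_{k+1}|$, it follows for large $k$ that
\[
x_{k+1}y_{k+1}-x_ky_k\le\alpha_k(x_{k+1}^2-y_k^2).
\]
Summing gives $x_ky_k\to-\infty$, which is impossible.
\end{proof}

\begin{remark}
If $U=[0,1]$ is used in this example, the infeasible point $(x,\mu)=(1,1)$ is a fixed point of the algorithm. So the neighborhood condition in Theorem~\ref{t1}(iii) cannot be deleted. It is met by any strict increase of the radius of the set $U$ constructed in \cite[Section III-B]{LFX}.
\end{remark}

The second example shows that Assumption~\ref{a4} alone does not give convergence to a point. It applies in particular to $\alpha_k=1/\sqrt{k}$.

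\begin{proposition}\label{p2}
Let $N=2$, $X_0=[-1,1]$, $U=[0,1]$, $f_1=f_2=0$, $g_1(x)=2+x$ and $g_2(x)=-3-x$. Then Assumptions \ref{a2}--\ref{a4} hold. For any initial points and any admissible stepsize with $\sum_k\alpha_k^2=\infty$, there are matrices satisfying Assumption~\ref{a1} for which $\bar x_k$ does not converge.
\end{proposition}

\begin{proof}
Here $g=-1$, $X^*=X_0$ and $U^*=\{0\}$, so Assumptions \ref{a2}--\ref{a4} hold. Let $A_k$ have diagonal entries $(1+\sigma_k)/2$ and off-diagonal entries $(1-\sigma_k)/2$, where $\sigma_k=\pm\frac12$. Every choice of signs satisfies Assumption~\ref{a1} with $a=\frac14$ and $Q=1$. Hence $\delta_k\to0$ and $\mu_{i,k}\to0$ by Theorems \ref{t1} and \ref{t2}.

Put $d_k=\mu_{1,k}-\mu_{2,k}$, so that $\hat\mu_{1,k}-\hat\mu_{2,k}=\sigma_kd_k$. For large $k$ one has $\mu_{1,k+1}\ge\hat\mu_{1,k}+\alpha_k$ and $\mu_{2,k+1}\le\hat\mu_{2,k}$, whence $|d_k|+|d_{k+1}|\ge\alpha_k$. Therefore $\alpha_k|d_k|+\alpha_{k+1}|d_{k+1}|\ge\alpha_{k+1}^2$, and $\sum_k\alpha_k|d_k|=\infty$.

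The primal updates are $x_{1,k+1}=P(\hat x_{1,k}-\alpha_k\hat\mu_{1,k})$ and $x_{2,k+1}=P(\hat x_{2,k}+\alpha_k\hat\mu_{2,k})$. The two arguments of $P$ have mean $\bar x_k-\alpha_k\sigma_kd_k/2$. Choose the signs recursively: keep $\sigma_kd_k\le0$ until $\bar x_k\ge\frac12$, then keep $\sigma_kd_k\ge0$ until $\bar x_k\le-\frac12$, and repeat. If a phase of the first kind never ended, then $\delta_k\to0$ would give $x_{i,k+1}<1$ for large $k$. The projections could then only increase their arguments, so $\bar x_{k+1}\ge\bar x_k+\alpha_k|d_k|/4$, contradicting boundedness. Phases of the second kind end for the symmetric reason. Thus $\bar x_k\ge\frac12$ and $\bar x_k\le-\frac12$ both occur infinitely often.
\end{proof}

\section{Conclusion}\label{s5}

The $O(1/\sqrt{k})$ rate of DPPD follows from the three-point inequality, a path estimate and a telescoping sum. The accompanying convergence assertion of \cite{LFX} is false under convexity alone. Under primal stability the iterates do approach the optimal set for every admissible stepsize, and they have a common limit if the saddle point is unique or the stepsize is square-summable. Assumption~\ref{a4} is not claimed to be necessary, and the dependence of the constants on $N$ and $Q$ has not been optimized.

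\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{l1}}

Let $k\le t<k+Q$. Applying (\ref{three}) to the two updates of agent $i$ at time $t$ gives
\begin{align*}
&2\alpha_t\big[L_i(x_{i,t+1},\hat\mu_{i,t})-L_i(x,\hat\mu_{i,t})\big]+\sum_ja_{ij,t}\|x_{i,t+1}-x_{j,t}\|^2\\
&\hspace{6cm}\le\sum_ja_{ij,t}\|x_{j,t}-x\|^2-\|x_{i,t+1}-x\|^2,\\
&2\alpha_t\big[L_i(x_{i,t+1},\mu)-L_i(x_{i,t+1},\mu_{i,t+1})\big]+\sum_ja_{ij,t}\|\mu_{i,t+1}-\mu_{j,t}\|^2\\
&\hspace{6cm}\le\sum_ja_{ij,t}\|\mu_{j,t}-\mu\|^2-\|\mu_{i,t+1}-\mu\|^2.
\end{align*}
Inside the square brackets, replace $x_{i,t+1}$ by $u$, and replace $\hat\mu_{i,t}$ and $\mu_{i,t+1}$ by $\nu$. Since $w=(u,\nu)\in K_k$, each argument moves by at most $\delta_k$, so each bracket changes by at most $3S\delta_k$. Now add the two inequalities with weights $1+\theta$ and $1-\theta$, both at least $\frac12$, and sum over $i$ and $t$. The columns of $A_t$ sum to one, so the right side telescopes:
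\begin{align}
2\beta_kG^\theta(w,z)+\tfrac12E_k\le V_k^\theta(z)-V_{k+Q}^\theta(z)+12NS\beta_k\delta_k, \label{sum}
\end{align}
where
\[
E_k=\sum_{t=k}^{k+Q-1}\sum_{i,j}a_{ij,t}\|z_{i,t+1}-z_{j,t}\|^2.
\]

Consider the undirected graph on $[N]\times\{k,\ldots,k+Q\}$ in which $(j,t)$ is joined to $(i,t+1)$ when $a_{ij,t}>0$. It is connected: the diagonal entries link all copies of each agent, and the edges of $\mathcal{E}_k\cup\cdots\cup\mathcal{E}_{k+Q-1}$ link the agents. The diameter $\delta_k$ is attained by two iterates. Join the corresponding vertices by a simple path. It has fewer than $N(Q+1)$ edges, each of which appears in $E_k$ with weight at least $a$. The triangle and Cauchy--Schwarz inequalities give $\delta_k^2\le N(Q+1)E_k/a$, that is, $\frac12E_k\ge2c\delta_k^2$. Inserting this and $12NS\beta_k\delta_k\le c\delta_k^2+C\beta_k^2$ into (\ref{sum}) proves (\ref{key}). \hfill$\square$

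\subsection*{B. Proof of Theorem \ref{t1}}

(i) Fix $z^*\in Z^*$ and $\theta=\pm\frac12$, and put $W_l=\sum_{t=l}^{l+Q-1}V_t^\theta(z^*)\in[0,2NQD^2]$. By (\ref{tilt}) and Lemma~\ref{l1} with $w=\bar z_{l+1}\in K_l$,
\[
\pm\big[L(\bar z_{l+1})-f^*\big]\le\frac{W_l-W_{l+1}}{2\beta_l}+\frac C2\beta_l.
\]
Since $1/\beta_l$ is nondecreasing,
\[
\sum_{l=1}^k\frac{W_l-W_{l+1}}{2\beta_l}\le\frac{W_1}{2\beta_1}+\sum_{l=2}^k\frac{W_l}{2}\Big(\frac1{\beta_l}-\frac1{\beta_{l-1}}\Big)\le\frac{NQD^2}{\beta_k}.
\]
The claim follows from $\beta_k\ge Q/\sqrt{k+Q}$ and $\sum_{l=1}^k\beta_l\le2Q\sqrt{k}$.

(ii) Let $v_k=V_k(\bar z_k)=\min_zV_k(z)$, so that $0\le v_k\le N\delta_k^2\le ND^2$. Lemma~\ref{l1} with $\theta=0$ and $w=z=\bar z_k$ gives
\begin{align}
v_{k+Q}+c\delta_k^2\le v_k+C\beta_k^2. \label{var}
\end{align}
Hence $v_{k+Q}\le(1-c/N)v_k+C\beta_k^2$. Since $\beta_k\to0$, taking upper limits shows that $v_k\to0$. Then (\ref{var}) gives $\delta_k\to0$.

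(iii) Apply Lemma~\ref{l1} with $\theta=0$ and $w=\beta_k^{-1}\sum_{t=k}^{k+Q-1}\alpha_tz_{i,t}$, and sum over $k=0,Q,\ldots,(s-1)Q$. By convexity of $G(\cdot,z)$,
\[
G(\tilde z_{i,sQ},z)\le\frac{ND^2+C\sum_{l<s}\beta_{lQ}^2}{2\sum_{l<s}\beta_{lQ}},
\]
and the right side tends to $0$ as $s\to\infty$. Since $\|\tilde z_{i,k+1}-\tilde z_{i,k}\|\to0$, every cluster point $(u,\nu)$ of $(\tilde z_{i,k})$ is one of $(\tilde z_{i,sQ})$. So $L(u,\mu)\le L(x,\nu)$ for all $(x,\mu)\in Z$, which is the saddle-point property.

Let $(x^*,\mu^*)\in Z^*$. Taking $\mu=\mu^*$ gives $\nu\in U^*$, by (\ref{dual}) and (\ref{saddle}). Taking $x=x^*$ gives $L(u,\mu)\le f^*\le L(u,\mu^*)$ for all $\mu\in U$. If $U$ is a neighborhood of $\mu^*$ in $\mathbb{R}^m_+$, then $\mu^*$ is a local, hence global, maximizer of the affine function $L(u,\cdot)$ on $\mathbb{R}^m_+$, with value $f^*$. This forces $g(u)\le0$ and $f(u)\le f^*$, so $u\in X^*$. \hfill$\square$

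\subsection*{C. Proof of Theorem \ref{t2}}

Put $w_s=\bar z_{sQ}$ and $b_s=\beta_{sQ}$, so that $b_s\downarrow0$ and $\sum_sb_s=\infty$. Let $\Omega$ be the nonempty compact set of cluster points of $(w_s)$. Since $\delta_k\to0$, the first assertion reduces to $\Omega\subset Z^*$. Summing Lemma~\ref{l1} with $\theta=0$ and using $V_k(z)=N\|\bar z_k-z\|^2+v_k$ gives, for $s\le t$ and $z\in Z$,
\begin{align}
N\|w_t-z\|^2+2\sum_{l=s}^{t-1}b_lG(w_l,z)\le N\|w_s-z\|^2+v_{sQ}+C\sum_{l=s}^{t-1}b_l^2. \label{block}
\end{align}

{\em Step 1: Passing to the limit.} Let $M=\max_{Z\times Z}|G|$. We show that for every $w\in\Omega$ and $h>0$ there are $w'=(u',\nu')\in\Omega$ and $\tilde w=(\tilde u,\tilde\nu)\in Z$ with $\|\tilde w-w\|\le2\sqrt{2Mh/N}$ and
\begin{align}
N\|w-z\|^2+2hG(\tilde w,z)\le N\|w'-z\|^2,\qquad\forall z\in Z. \label{back}
\end{align}
Let $t\to\infty$ along a subsequence with $w_t\to w$. For large $t$, let $s=s(t)$ be the largest index for which $h_t:=\sum_{l=s}^{t-1}b_l\ge h$. Then $s\to\infty$ and $h_t\to h$. The last two terms of (\ref{block}) add up to at most $v_{sQ}+Cb_sh_t$, which tends to $0$. Along a further subsequence, $w_s\to w'$ and $h_t^{-1}\sum_{l=s}^{t-1}b_lw_l\to\tilde w$. Convexity and continuity of $G(\cdot,z)$ now give (\ref{back}). Next, use (\ref{block}) with $z=w_s$ and with any $l\in\{s,\ldots,t\}$ in place of $t$. This gives $N\|w_l-w_s\|^2\le2Mh+o(1)$ uniformly in $l$. Hence both $w$ and $\tilde w$ lie within $\sqrt{2Mh/N}$ of $w'$.

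{\em Step 2: An extremal cluster point.} Fix $z^\circ=(x^\circ,\mu^\circ)\in Z^*$, with $\mu^\circ$ as in Assumption~\ref{a4}, and fix $\epsilon>0$. Let $w=(u,\nu)$ be any maximizer over $\Omega$ of
\[
\Phi(w)=\|w\|_{Z^*}^2+\epsilon\|w-z^\circ\|^2,
\]
and for $h>0$ take $w'$ and $\tilde w$ from Step 1. Since $G(\tilde w,\cdot)\ge0$ on $Z^*$, (\ref{back}) gives
\[
\|w\|_{Z^*}\le\|w-P_{Z^*}(w')\|\le\|w'\|_{Z^*},\qquad\|w-z^\circ\|\le\|w'-z^\circ\|.
\]
By maximality of $\Phi(w)$, these are all equalities. Therefore $w'$ also maximizes $\Phi$ over $\Omega$, $P_{Z^*}(w)=P_{Z^*}(w')$, and $G(\tilde w,z^\circ)=0$. Letting $h\to0$ in the last equality gives $L(u,\mu^\circ)=L(x^\circ,\nu)\le f^*$, so $u\in X^*$ by Assumption~\ref{a4}.

This conclusion holds for every maximizer, so $u'\in X^*$ for each $h$. Consequently $u=P_{X^*}(u)=P_{X^*}(u')=u'$, and then $\|\nu-\mu^\circ\|=\|\nu'-\mu^\circ\|$. For $z=(x,\mu^\circ)$ with arbitrary $x\in X_0$, the two norms in (\ref{back}) thus cancel, leaving
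\[
L(x,\tilde\nu)\ge L(\tilde u,\mu^\circ)\ge f^*.
\]
By (\ref{dual}), $\tilde\nu\in U^*$, and letting $h\to0$ gives $\nu\in U^*$. So $w\in Z^*$, and $\max_\Omega\|\cdot\|_{Z^*}^2\le\Phi(w)\le\epsilon D^2$. As $\epsilon$ is arbitrary, $\Omega\subset Z^*$.

{\em Step 3: A common limit.} If $Z^*$ is a single point, nothing remains to be shown. If $\sum_k\alpha_k^2<\infty$, then $\sum_lb_l^2<\infty$. For $z\in\Omega\subset Z^*$, (\ref{block}) gives
\[
N\limsup_{t\to\infty}\|w_t-z\|^2\le N\|w_s-z\|^2+v_{sQ}+C\sum_{l\ge s}b_l^2.
\]
The right side tends to $0$ along a subsequence with $w_s\to z$. Hence $w_t\to z$, and $z_{i,k}\to z$ for all $i$ because $\delta_k\to0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{NOP} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.

\bibitem{LQX} S. Liu, Z. Qiu, and L. Xie, ``Convergence rate analysis of distributed optimization with projected subgradient algorithm,'' \emph{Automatica}, vol. 83, 2017.

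\bibitem{WR} P. Wang and W. Ren, ``Distributed subgradient-based multi-agent optimization with more general step sizes,'' arXiv:1602.00048.

\bibitem{MC} D. Mateos-N\'u\~nez and J. Cort\'es, ``Distributed saddle-point subgradient algorithms with Laplacian averaging,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017; arXiv:1510.05169.

\bibitem{MFGP} K. Margellos, A. Falsone, S. Garatti, and M. Prandini, ``Distributed constrained optimization and consensus in uncertain networks via proximal minimization,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018; arXiv:1603.02239.

\bibitem{LFX} X. Li, G. Feng, and L. Xie, ``Distributed proximal algorithms for multi-agent optimization with coupled inequality constraints,'' arXiv:1907.03245. Section and equation numbers refer to the arXiv version.

\bibitem{XYTSW} P. Xie, K. You, R. Tempo, S. Song, and C. Wu, ``Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.

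\bibitem{CT} G. Chen and M. Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol. 3, 1993.

\bibitem{BNO} D. P. Bertsekas, A. Nedi\'c, and A. E. Ozdaglar, \emph{Convex Analysis and Optimization}. Athena Scientific, 2003.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009. Lemma numbers refer to arXiv:0711.4179.

\bibitem{DS} P. Diaconis and D. Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol. 1, 1991.

\bibitem{Z} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin, ``Cesari convergence of the gradient method of approximating saddle points of convex-concave functions,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 239, pp. 1056--1059, 1978.

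\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Subgradient methods for saddle-point problems,'' \emph{J. Optim. Theory Appl.}, vol. 142, 2009.

\bibitem{G} E. G. Gol'shtein, ``Generalized gradient method to find saddle points,'' \emph{\'Ekon. Mat. Metody}, vol. 8, pp. 569--579, 1972.

\bibitem{M} G. D. Maistrovskii, ``Gradient methods for finding saddle points,'' \emph{Matekon}, vol. 13, 1977.

\bibitem{BGP} J. P. Bailey, G. Gidel, and G. Piliouras, ``Finite regret and cycles with fixed step-size via alternating gradient descent-ascent,'' arXiv:1907.04392.

\end{thebibliography}

\end{document}
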